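# Differentially Private Fractional Frequency Moments Estimation with Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for $p\in(0,2]$, frequency moments can be estimated under pure $\epsilon$-differential privacy within the space bound of the optimal non-private turnstile sketch, random seeds included. Earlier private algorithms need a factor $\epsilon^{-2}$ more space or an ideal random matrix. Our additive error is also optimal, except for a logarithmic factor when $p=1$ and values may be negative. We also determine the exact privacy parameter of the unmodified $\mathbb F_p$ sketch for all $p\in(0,2)$. This sharpens the theorem of Wang, Pinelis and Song for $p\le1$ and answers their question about $p\in(1,2)$.

## 1 Introduction

The frequency moment $F_p$ measures how the mass of a data stream is spread over its keys. Without privacy, a $(1\pm\gamma)$-approximation for $p\le2$ takes only $O(\gamma^{-2})$ counters [8, 11, 12].

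When the stream describes people, the published estimate should be differentially private (DP). Wang, Pinelis and Song [22] proved that for $p\in(0,1]$, one counter of Indyk's $\mathbb F_p$ sketch is $\frac1p\ln\rho_p$-DP, where $\rho_p$ is the multiplicative sensitivity of $F_p$. Their theorem has three limitations:

- Their bound on $\rho_p$ is at least $2^{2-2p}$, however long the stream is.
- It does not cover $p>1$.
- It assumes fully independent real matrix entries, which a small-space algorithm cannot store. The privacy loss also grows with the number of counters, unless the stream is sub-sampled at a cost in accuracy.

The present work removes all three. Theorems 2 and 3 give the exact privacy parameter of the sketch for $p\in(0,2)$. Our main result, Theorem 6, uses a short seed and a noisy query. For $p<1$ it is $\epsilon$-DP, and with probability $1-\eta$ it has

$$\text{error }\ \gamma F_p+O\Big(\frac{M^p\log(1/\eta)}{\epsilon}\Big)\qquad\text{using }\ O\Big(\big(\gamma^{-2}\log(nM)+\log\log m\big)\log\frac1\eta\Big)\text{ bits.}$$

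Here $n$ is the stream length, $m$ the number of keys and $M$ the largest value. The space does not depend on $\epsilon$.

**Problem Formulation.** A stream $\mathcal S$ consists of $n\ge2$ pairs $(k_i,v_i)$ with $k_i\in[m]$ and $m\ge2$. In a *positive* stream, the model of [22], $v_i\in[M]$. In a *turnstile* stream, $v_i\in\{-M,\dots,M\}$. The frequency vector $\mathbf x$ has entries $x_k=\sum_{i:k_i=k}v_i$. Put

$$F_p=\sum_k|x_k|^p,\qquad s=\min(p,1),\qquad N=\|\mathbf x\|_p^{s}.$$

We estimate $N$, which is $F_p$ for $p\le1$ and $F_p^{1/p}$ for $p\ge1$. Two streams are neighbors if they differ in at most one pair. Their values of $N$ differ by at most $2M^s$.

**Definition 1 ($\epsilon$-DP).** An algorithm $\mathcal M$ is $\epsilon$-DP if $\mathbb P[\mathcal M(\mathcal S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal S')\in O]$ for all neighbors $\mathcal S,\mathcal S'$ and all measurable $O$.

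Space is the number of bits kept between stream elements, including seeds. Seeds are secret, as the matrix is in [22]. Evaluating a fixed function, such as a stable quantile, is not charged. The final query may use fresh randomness and real arithmetic, as the Laplace mechanism does. Implied constants depend only on $p$ unless stated otherwise.

**Proof Intuition.** There are two questions to answer.

*Q1. Where is the ratio of two stable densities extremal when $p>1$?*

*Q2. How can pure privacy survive when the matrix comes from a short seed?*

For Q1, we approximate the logarithm of a stable variable by a mixture of exponential variables plus two log-gamma variables. Descartes' rule of signs then shows that the ratio has exactly one turning point on $(0,\infty)$.

For Q2, we release an average of cosines of the counters. One pair can change this average a lot for an unlucky seed, but changes it little in expectation. We show that the expected change controls the pure privacy loss once we add Cauchy noise as large as the sampling error. The noise then has scale "sampling error $+$ sensitivity$/\epsilon$". Earlier mechanisms divide both terms by $\epsilon$.

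## 2 Related Work

Indyk [8] introduced stable sketches. Kane, Nelson and Woodruff [12] reached optimal space, and [11] improved the update time. We take the cosine estimator and the two-level seed from [12]. Our proof of Lemma 2 is close in spirit to [7].

Sketches that are private by themselves are known for $p=0$ [20], $p=1$ [15], $p=2$ under approximate DP [2], and $p\in(0,1]$ [22].

The closest later results are two black-box transformations. For polynomially related $n,m$ and unit values, Blocki, Grigorescu, Mukherjee and Zhou [3] obtain pure DP in $O(\gamma^{-2}\epsilon^{-2}\log^4n)$ bits, with polynomially small failure probability. Tětek's transformation [21], applied to [12], uses $O(\gamma^{-2}\epsilon^{-2}\log n)$ bits for constant failure probability. Work on symmetric norms [4] and continual release [1, 5, 6] treats broader tasks with larger overheads, and the recent paper [5] still uses [3] for each single release.

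Hiding an algorithm's error under heavy-tailed noise is Tětek's idea [21], and Cauchy noise goes back to [17]. Worst-case sensitivity under coupled randomness appears in [19]. Mixing in a data-independent output to obtain pure DP appears in [3].

On the analytic side, we use the gamma-function factorization of Kanter [13]. Jedidi and Simon [10] proved log-convexity properties of Kanter's factor, of which we derive a finite version. Simon [18] studied total positivity and monotone likelihood ratios for stable laws. Nagaev and Shkol'nik [16] studied stable densities as $p\uparrow2$.

## 3 Differentially Private Frequency Moments Estimation

We first analyze the ideal sketch on positive streams (Sections 3.1–3.4). We then turn to a sketch with a short seed (Section 3.5).

### 3.1 Revisiting $\mathbb F_p$ Sketch

Let $\mathcal D_{p,\zeta}$ be the density with characteristic function $e^{-\zeta|\theta|^p}$. Write $f=\mathcal D_{p,1}$ and let $X\sim f$. We use the following standard facts [23].

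The density $f$ is even and positive, and it is real analytic for $p\ge1$. Also $\mathbb P[|X|>u]=O(u^{-p})$. For $p<2$, as $x\to\infty$,

$$f(x)=A_1x^{-1-p}+A_2x^{-1-2p}+O(x^{-1-3p}),\qquad A_j=\frac{(-1)^{j+1}\Gamma(jp+1)\sin(j\pi p/2)}{\pi\, j!}.\tag{1}$$

For $\alpha=p/2<1$, let $S>0$ satisfy $\mathbb Ee^{-\lambda S}=e^{-\lambda^\alpha}$, and let $Z$ be an independent standard normal variable. Then

$$X\overset d=\sqrt{2S}\,Z,\qquad \mathbb ES^{-\alpha z}=\frac{\Gamma(1+z)}{\Gamma(1+\alpha z)}\quad(\operatorname{Re}z>-1).\tag{2}$$

> **Algorithm 1: ideal $\mathbb F_p$ sketch.**
>
> **Construct:** Draw $\mathbf P\in\mathbb R^{r\times m}$ with independent entries from $f$. Set $\mathbf a=0$.
>
> **Update:** On $(k,v)$, add $v$ times column $k$ of $\mathbf P$ to $\mathbf a$.
>
> **Query:** Release $\mathbf a$.

The coordinates of $\mathbf a$ are independent with density $\mathcal D_{p,F_p}$. Let $\epsilon^*$ be the least $\epsilon$ for which Algorithm 1 is $\epsilon$-DP on positive streams.

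### 3.2 Exact multiplicative sensitivity

Following [22], let $\rho_p$ be the maximum of $F_p(\mathcal S)/F_p(\mathcal S')$ over neighboring positive streams.

**Theorem 1 (Multiplicative sensitivity of $F_p$).** For $p\in(0,1]$,
$$\rho_p=\frac{(n-1)^p+M^p}{n^p}.$$
For $p\in(1,2)$, we have $1<\rho_p^{1/p}\le1+M\min(m,n)^{1-1/p}/n$.

*Proof for Theorem 1.* Let $\mathbf u$ be the frequency vector of the $n-1$ shared pairs, and let $w=\|\mathbf u\|_1\ge n-1$.

Suppose $p\le1$. Subadditivity gives $F_p(\mathcal S)\le F_p(\mathbf u)+M^p$ and $F_p(\mathbf u)\ge w^p$. Concavity gives $F_p(\mathcal S')\ge F_p(\mathbf u)+\delta$, where $\delta=(w+1)^p-w^p\le M^p$. Hence
$$\frac{F_p(\mathcal S)}{F_p(\mathcal S')}\le\frac{F_p(\mathbf u)+M^p}{F_p(\mathbf u)+\delta}\le\frac{w^p+M^p}{(w+1)^p}.$$
The derivative of the last expression in $w$ has the sign of $w^{p-1}-M^p\le0$, so the maximum is at $w=n-1$. Equality holds when $n-1$ copies of $(1,1)$ are followed by $(2,M)$ in $\mathcal S$ and by $(1,1)$ in $\mathcal S'$.

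Suppose $p>1$. Then $\|\mathbf x\|_p\le\|\mathbf u\|_p+M\le\|\mathbf x'\|_p+M$, and Hölder's inequality gives $\|\mathbf x'\|_p\ge n\min(m,n)^{1/p-1}$. Finally, $\rho_p\ge n^p/((n-1)^p+1)>1$. ∎

### 3.3 Differentially Private $\mathbb F_p$ Sketch, $p\in(0,1]$

In this range the density inequality is due to [22], and the gain comes from Theorem 1.

**Theorem 2 (Exact privacy for $p\le1$).** For $p\in(0,1]$,
$$\epsilon^*=\frac rp\ln\frac{(n-1)^p+M^p}{n^p}\le\frac rp\Big(\frac Mn\Big)^p.$$

*Proof for Theorem 2.* The proof of Theorem 3 in [22] shows that $\rho^{-1}\le\mathcal D_{p,\zeta}(x)/\mathcal D_{p,\rho\zeta}(x)\le\rho^{1/p}$ for all $x$, $\zeta>0$ and $\rho\ge1$. Multiply over the $r$ coordinates and apply Theorem 1. The upper bound is attained at the origin and the densities are continuous, so no smaller parameter works. ∎

For example, take $n=2^{15}$, $M=16$, $p=1/2$ and $r=1$. The bound of [22] is about $1.39$, while $\epsilon^*\approx0.044$.

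### 3.4 Differentially Private $\mathbb F_p$ Sketch, $p\in(1,2)$

For $x\ge0$ and $c>1$, define
$$\psi(x)=-\frac{xf'(x)}{f(x)},\qquad R_c(x)=\frac{\mathcal D_{p,1}(x)}{\mathcal D_{p,c^p}(x)}=\frac{c\,f(x)}{f(x/c)}.$$

**Theorem 3 (Exact privacy for $1<p<2$).**

(a) There is $x^*>0$ such that $\psi$ strictly increases from $0$ to a value $\kappa_p$ on $[0,x^*]$, and then strictly decreases to $1+p$.

(b) The equation $\psi(x)=\psi(x/c)$ has a unique positive root $x_c$. The ratio $R_c$ strictly decreases from $c$ on $[0,x_c]$, and then strictly increases to $c^{-p}$.

(c) With $c=\rho_p^{1/p}$, we have $\epsilon^*=-r\ln R_c(x_c)$. Moreover,
$$r\ln\rho_p<\epsilon^*\le\frac{\kappa_p-1}{p}\,r\ln\rho_p,$$
and the upper bound is asymptotically exact as $\rho_p\to1$.

(d) As $p\uparrow2$, $\kappa_p=(2+o(1))\ln\frac1{2-p}$.

Thus the formula $\frac1p\ln\rho_p$ fails for every $p\in(1,2)$. Also, the third monotone piece seen numerically in [22] at $p=1.99$ is not a feature of the exact ratio.

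*Proof for Theorem 3.* Write $\alpha=p/2$ and $\bar\alpha=1-\alpha$.

(a) The variable $J=-p\ln|X|$ has density $j(t)=\frac2pxf(x)$, where $x=e^{-t/p}$. Hence $j'(t)/j(t)=(\psi(x)-1)/p$. We claim that $j'-\nu j$ has at most two sign changes for every real $\nu$.

Let $b=\alpha^{-\alpha}\bar\alpha^{-\bar\alpha}$, and let $\mathcal E$ be a standard exponential variable independent of $Z$. Let $w$ be the density of $W=\ln b+\bar\alpha\ln\mathcal E-\alpha\ln(2Z^2)$. For imaginary $z$, (2) gives
$$\mathbb Ee^{zJ}=H(z)\,\mathbb Ee^{zW},\qquad H(z)=\frac{b^{-z}\,\Gamma(1+z)}{\Gamma(1+\alpha z)\Gamma(1+\bar\alpha z)}.$$
By Gauss's formula $\Gamma(1+z)=\lim_\ell \ell^z\prod_{k\le\ell}(1+z/k)^{-1}$, the function $H$ is the pointwise limit of
$$H_\ell(z)=\frac{\prod_{k\le\alpha\ell}(1+\alpha z/k)\prod_{k\le\bar\alpha\ell}(1+\bar\alpha z/k)}{\prod_{k\le\ell}(1+z/k)}.$$

Assume first that $\alpha$ is irrational. Then $\lfloor\alpha k\rfloor+\lfloor\bar\alpha k\rfloor=k-1$ for all integers $k\ge1$. So the numerator has degree $\ell-1$, with exactly one zero between any two consecutive poles $-1,\dots,-\ell$. All residues therefore have the same sign, which is positive because $H_\ell(0)=1$. Consequently
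$$H_\ell(z)=\sum_{k\le\ell}\frac{\pi_k}{k+z}=\int_{-\infty}^0e^{zu}h(u)\,du,\qquad h(u)=\sum_{k\le\ell}\pi_ke^{ku},\quad\pi_k>0.$$
Here $h$ is a probability density on $(-\infty,0]$. It is log-convex, so $h'/h$ is nondecreasing.

Put $j_\ell=h*w$. Integration by parts gives $j_\ell'-\nu j_\ell=\mu*w$, where
$$\mu=(h'-\nu h)\mathbf 1_{u<0}\,du-h(0)\,\delta_0.$$
From left to right, the signs of $\mu$ form a subsequence of $(-,+,-)$.

Descartes' rule says that the Laplace transform of a signed measure has no more sign changes than the measure [14]. Since $\mathcal E$ and $Z^2$ are gamma variables, $w$ is a convolution of two densities of the form $C\exp(at-a'e^{a''t})$ with $a'>0$ and $a''\ne0$. At $t-u$, such a density equals
$$Ce^{at}\,e^{-au}\exp\big(-a'e^{a''t}e^{-a''u}\big).$$
This is a Laplace kernel, up to positive factors and monotone changes of variables. Two applications of the rule show that $j_\ell'-\nu j_\ell$ has at most two sign changes.

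On the imaginary axis, $|H_\ell|\le1$ and $\mathbb Ee^{zW}$ decays exponentially, locally uniformly in $\alpha$. Fourier inversion and dominated convergence give $j_\ell\to j$ and $j_\ell'\to j'$ pointwise. They also show that $j$ and $j'$ are continuous in $\alpha$. Pointwise limits cannot gain sign changes, so the claim follows for irrational $\alpha$ and then for all $\alpha$.

Thus $\psi-\lambda$ has at most two sign changes for every $\lambda$. We have $\psi(0)=0$, and $\psi>0$ on $(0,\infty)$ by (2). If $x_1<x_2<x_3$ and $\psi(x_2)<\lambda<\min(\psi(x_1),\psi(x_3))$, then $\psi-\lambda$ would have three sign changes. So $\psi$ first increases and then possibly decreases, strictly in both cases by analyticity.

In particular $\psi$ has a limit at infinity, and (1) forces this limit to be $1+p$. Since $A_1,A_2>0$, the function $x^{1+p}f(x)$ approaches its limit from above. Its derivative is therefore negative somewhere, and at that point $\psi>1+p$. So the decreasing piece exists.

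(b) We have $xR_c'(x)/R_c(x)=\psi(x/c)-\psi(x)$. By (a), this is negative on $(0,x^*]$, strictly increasing on $[x^*,cx^*]$, and positive on $[cx^*,\infty)$. The limit $c^{-p}$ comes from (1).

(c) By (b), $\sup_x|\ln R_c(x)|=-\ln R_c(x_c)>p\ln c$. Also
$$-\ln R_c(x)=\int_{x/c}^x(\psi(u)-1)\frac{du}u.$$
The optimal interval $[x_c/c,x_c]$ contains $x^*$, so extending it to the right increases the integral. The supremum therefore increases with $c$, and the worst neighbors are those attaining $\rho_p$. Summing over the $r$ independent coordinates gives $\epsilon^*$. The integral is at most $(\kappa_p-1)\ln c$. This is asymptotically exact because the interval shrinks to $x^*$ as $c\to1$.

(d) In this part, constants do not depend on $p$. Put $L=\ln(1/\bar\alpha)$, $u=x^2/4$ and $V=u/S$. By (2),
$$\psi(x)=2\,\frac{\mathbb E[V^{3/2}e^{-V}]}{\mathbb E[V^{1/2}e^{-V}]}.\tag{3}$$
By continuity, $\psi$ is bounded over $x\le2$ and $p\in[1,2]$, so assume $u\ge1$.

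The variable $S$ is the sum of the points of a Poisson process with intensity $\alpha y^{-1-\alpha}dy/\Gamma(\bar\alpha)$. With probability $\Omega(\bar\alpha u^{-\alpha})$, exactly one point exceeds $u$ and that point is at most $2u$. Independently, the smaller points have expected sum $\alpha u^{\bar\alpha}/\Gamma(1+\bar\alpha)\le1.2u$, so their sum is at most $2u$ with probability at least $0.4$. When both events occur, $V\in[1/4,1]$. Hence the denominator of (3) is $\Omega(\bar\alpha u^{-\alpha})$.

Next, $\mathbb P[S>y]\le2\,\mathbb E[1-e^{-S/y}]\le2y^{-\alpha}$, so $\mathbb P[V<v]\le2vu^{-\alpha}$ for $v\ge1$. For $T\ge1$, summing over unit intervals gives $\mathbb E[V^{3/2}e^{-V};V>T]=O(T^{5/2}e^{-T}u^{-\alpha})$. Taking $T=L+3\ln L$ yields $\psi\le2T+o(1)$.

For the lower bound, fix $\delta\in(0,1/2)$ and take $u=(1-2\delta)L$. By (2), $\mathbb E(S^{-\alpha}-1)^2=O(\bar\alpha)$, so $\mathbb P[|S-1|>\delta]=O_\delta(\bar\alpha)$. The complementary event contributes $\Omega(\bar\alpha^{(1-2\delta)/(1-\delta)})$ to the denominator of (3), and hence a $1-o(1)$ fraction of it. On that event $V\ge u/(1+\delta)$. Thus $\psi(x)\ge(2-o(1))u/(1+\delta)$. Let $\delta\to0$. ∎

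### 3.5 Privacy with a Short Seed

Theorems 2 and 3 show that releasing $\mathbf a$ has a privacy cost exactly linear in $r$. The next lemma removes this dependence, and it needs only 3-wise independence.

**Lemma 1 (Expected sensitivity suffices).** Let $(Y_j,Y_j')_{j\in[r]}$ be 3-wise independent random pairs in $[-1,1]^2$ with $\mathbb E|Y_j-Y_j'|\le\delta$. Let $\xi$ be an independent standard Cauchy variable, and let $\sigma\ge r^{-1/2}$. Then the densities of
$$\frac1r\sum_jY_j+\sigma\xi\qquad\text{and}\qquad\frac1r\sum_jY_j'+\sigma\xi$$
are everywhere within a factor $e^{20\delta/\sigma}$ of each other.

*Proof for Lemma 1.* The function $g(y)=1/(1+y^2)$ satisfies $|g'|\le g$ and $g(y-y')\le2(1+y'^2)g(y)$. For $u\in[0,1]$, put $B_u=\frac1r\sum_j((1-u)Y_j+uY_j')$. Fix $z$. The density of $B_u+\sigma\xi$ at $z$ is $q(u)/(\pi\sigma)$, where $q(u)=\mathbb E\,g((z-B_u)/\sigma)$.

For a given $u$, write $W=(B_u-\mathbb EB_u)/\sigma$ and $y=(z-\mathbb EB_u)/\sigma$. Pairwise independence gives $\mathbb EW^2\le1/(r\sigma^2)\le1$. By Jensen's inequality,
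$$q(u)\ge\frac1{1+y^2+\mathbb EW^2}\ge\frac{g(y)}2.$$

Given pair $j$, the other pairs keep their laws and remain pairwise independent. Hence
$$\mathbb E[W^2\mid Y_j,Y_j']\le\frac{4+(r-1)}{r^2\sigma^2}\le4.$$
Differentiating under the expectation,
$$|q'(u)|\le\frac1{r\sigma}\sum_j\mathbb E\big[|Y_j-Y_j'|\,g(y-W)\big]\le\frac{2g(y)}{r\sigma}\sum_j\mathbb E\big[|Y_j-Y_j'|(1+W^2)\big]\le\frac{10\delta}\sigma g(y).$$
So $|(\ln q)'|\le20\delta/\sigma$. Integrate over $[0,1]$. ∎

From now on streams may be turnstile, and $p\in(0,2]$, $\epsilon\in(0,1]$, $\gamma\in(0,1/2]$. For a large constant $C_1=C_1(p)$, set
$$\gamma_0=\gamma/C_1,\qquad r=\lceil\gamma_0^{-2}\rceil,\qquad d=2\lceil\log_2(1/\gamma_0)\rceil,\qquad\tau=\gamma_0/m.$$

**Entries.** Cut the real line into $B$ intervals of equal probability under $f$, where $B$ is a power of two. Take the interval containing $X$, and round its endpoint nearest the origin toward zero to a multiple of $\tau$. Call the result $P$. It is symmetric, satisfies $|P|\le|X|$, and can be sampled from $\log_2B$ fair bits.

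Choose $T=\tau^{-O(1)}$ with $\mathbb P[|X|>T]\le\tau/2$. At most $2T/\tau+2$ intervals longer than $\tau$ meet $[-T,T]$. So some $B=\tau^{-O(1)}$ gives $\mathbb P[|P-X|>2\tau]\le\tau$. With this choice, $|P|=O(B^{1/p})=\tau^{-O(1)}$ and
$$\big|\mathbb E\cos(\theta P)-e^{-|\theta|^p}\big|\le2\tau(1+|\theta|).\tag{4}$$

**Seeds.** A row consists of $m$ copies of $P$ that are $d$-wise independent. We generate them from a random polynomial of degree less than $d$ over $\mathrm{GF}(2^\ell)$, where $\ell=\lceil\log_2\max(m,B,r)\rceil$. The $d\ell$-bit seeds of rows $1,\dots,r$ are values of one random polynomial of degree at most two over $\mathrm{GF}(2^{d\ell})$. They are therefore 3-wise independent. Row $0$ has its own independent seed.

**Scales.** On neighboring streams, the counter $a_j=\sum_kP_{jk}x_k$ changes by $vP_{jk}-v'P_{jk'}$ for some $|v|,|v'|\le M$. Integrating the tail bound of $X$ gives, for a constant $C_0$ and all $t>0$,
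$$\mathbb E\min\Big(1,\frac{|a_j-a_j'|}t\Big)\le2\,\mathbb E\min\Big(1,\frac{M|X|}t\Big)\le\Delta(t):=\begin{cases}C_0(M/t)^s,&p\ne1,\\ C_0(M/t)\ln(e+t/M),&p=1.\end{cases}\tag{5}$$
The function $\Delta$ decreases continuously from $\infty$ to $0$. Define $t_0<t_1<\cdots$ by $\Delta(t_i)=2^{-i}\epsilon/600$. Then $t_{i+1}/t_i\le\max(2^{1/s},8)$. Finally, fix $K=K(p)$ with $\mathbb P[1/K<|X|<K]>0.99$.

> **Algorithm 2: $\mathbb F_p$ sketch with a short seed.**
>
> **Construct:** Draw the seeds. Set $a_0=\dots=a_r=0$.
>
> **Update:** On $(k,v)$, add $vP_{jk}$ to $a_j$ for every $j$.
>
> **Query:**
> 1. Draw $U$ uniformly from $[1,2]$ and let $I=\min\{i\ge0:|a_0|\le Ut_i\}$.
> 2. With probability $1/50$, redraw $I$ from the law $\mathbb P[I=i]=2^{-i-1}$.
> 3. Set $t=2Kt_I$ and $\sigma=r^{-1/2}+80\Delta(t)/\epsilon$.
> 4. Let $Q=\frac1r\sum_{j=1}^r\cos(a_j/t)+\sigma\xi$, where $\xi$ is standard Cauchy.
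> 5. Clip $Q$ to $[1/e,1]$ and return $\widehat N=t^s(-\ln Q)^{s/p}$.

**Theorem 4 ($\epsilon$-DP for Algorithm 2).** For every $p\in(0,2]$, Algorithm 2 is $\epsilon$-DP on turnstile streams.

*Proof for Theorem 4.* After step 1, $\mathbb P[I>i\mid a_0]$ equals $|a_0|/t_i-1$ clipped to $[0,1]$. By (5), $\mathbb P[I>i]$ changes by at most $\Delta(t_i)$ between neighbors. So $\mathbb P[I=i]$ changes by at most $3\Delta(t_i)=2^{-i}\epsilon/200$. Step 2 does not increase this change, and it ensures $\mathbb P[I=i]\ge2^{-i}/100$. The probability ratio is thus at most $1+\epsilon/2\le e^{\epsilon/2}$.

Rows $1,\dots,r$ are independent of $I$. Given $I=i$, the pairs $(\cos(a_j/t),\cos(a_j'/t))$ satisfy the hypotheses of Lemma 1 with $\delta=2\Delta(t)$, again by (5). The conditional densities of $Q$ in step 4 are within a factor $e^{40\Delta(t)/\sigma}\le e^{\epsilon/2}$. Hence $(I,Q)$ is $\epsilon$-DP, and $\widehat N$ is a function of it. ∎

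## 4 Utility of Algorithm 2

**Definition 2 ($(\gamma,\beta,\eta)$-Accuracy).** An estimate $\widehat N$ is $(\gamma,\beta,\eta)$-accurate if, on every stream, $|\widehat N-N|\le\gamma N+\beta$ with probability at least $1-\eta$.

We need a version of the bounded-independence estimate of [12].

**Lemma 2.** If $|\theta|\,\|\mathbf x\|_p\le A$, then every counter satisfies $\big|\mathbb E\cos(\theta a_j)-e^{-|\theta|^pF_p}\big|=O_A(\gamma_0)$.

*Proof for Lemma 2.* Let $\omega:\mathbb R\to[-\pi,\pi]$ be an odd function with $\omega(y)\equiv y\pmod{2\pi}$. Put $W_k=\omega(\theta x_kP_{jk})$ and $W=\sum_kW_k$, so that $\cos(\theta a_j)=\cos W$. Let $\widetilde W$ be the same sum with fully independent terms.

The moments of $W$ and $\widetilde W$ agree up to the even order $d$. Taylor's theorem and the symmetry of each $W_k$ give
$$|\mathbb E\cos W-\mathbb E\cos\widetilde W|\le\frac{2\,\mathbb E\widetilde W^d}{d!}\le2^{1-d}\,\mathbb E\cosh(2\widetilde W)=2^{1-d}\prod_k\mathbb E\cosh(2W_k).$$
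On $[-\pi,\pi]$ we have $\cosh2y\le1+C(1-\cos y)$ for an absolute constant $C$. By (4), $\sum_k\mathbb E(1-\cos W_k)\le A^p+2\gamma_0(1+A)$. So the product is $O_A(1)$, while $2^{-d}\le\gamma_0$.

Finally, $\mathbb E\cos\widetilde W=\prod_k\mathbb E\cos(\theta x_kP)$. By (4), this is within $2\gamma_0(1+A)$ of $e^{-|\theta|^pF_p}$. ∎

**Theorem 5 (Utility of Algorithm 2).** Algorithm 2 stores $O(\gamma^{-2}\log(nmM/\gamma))$ bits. It is $(\gamma,\beta,0.06)$-accurate, where $\beta=O(M^s/\epsilon)$ for $p\ne1$ and $\beta=O\big(\frac M\epsilon\log\frac1{\gamma\epsilon}\big)$ for $p=1$.

*Proof for Theorem 5.* Each of the $r+1$ counters is a multiple of $\tau$ of absolute value at most $nM\tau^{-O(1)}$. The seeds take $4d\ell=O(\log(1/\gamma)\log(m/\gamma))$ bits. This proves the space bound.

If $C_1$ is large enough, then for all $m$ and $\mathbf x$,
$$\mathbb P\big[\|\mathbf x\|_p/K\le|a_0|\le K\|\mathbf x\|_p\big]\ge0.98.\tag{6}$$
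Otherwise there would be a sequence of counterexamples with $\gamma_0\to0$ and $\mathbf x\ne0$. Give $a_0/\|\mathbf x\|_p$ an independent random sign. By Lemma 2 and Lévy's continuity theorem, it converges in law to $X$ along this sequence. This contradicts the choice of $K$.

With probability at least $0.96$, the event in (6) holds and step 2 does not redraw. Then $t\ge K|a_0|\ge\|\mathbf x\|_p$. There are two cases.

*Case $I=0$.* Both $N$ and $\widehat N$ lie in $[0,t^s]$, so the error is $O(t_0^s)$. This is $O(M^s/\epsilon)$ for $p\ne1$ and $O(\frac M\epsilon\ln\frac e\epsilon)$ for $p=1$.

*Case $I\ge1$.* Here $t_{I-1}<|a_0|\le K\|\mathbf x\|_p$, so $t=O(\|\mathbf x\|_p)$. Thus $\lambda=F_p/t^p$ lies between a positive constant and $1$.

Condition on row $0$ and on steps 1 and 2. By Chebyshev's inequality, the average of the cosines is within $10r^{-1/2}$ of its mean with probability at least $0.99$. Also $|\xi|\le100$ with probability at least $0.99$. When both hold, Lemma 2 with $A=1$ gives
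$$|Q-e^{-\lambda}|=O(\gamma_0+\Delta(t)/\epsilon).$$
Clipping does not increase this error, and $\ln$ is Lipschitz on $[1/e,1]$. We have $\widehat N/N=(-\ln Q/\lambda)^{s/p}$, and $|y^{s/p}-1|\le|y-1|$ for $y\ge0$. Since $\Delta(t)\le\Delta(\|\mathbf x\|_p)$, it follows that
$$|\widehat N-N|=O\big(\gamma_0N+N\Delta(\|\mathbf x\|_p)/\epsilon\big).$$

For $p\ne1$, the second term equals $C_0M^s/\epsilon$. For $p=1$, apply $\ln(e+y)\le\ln(e/\delta)+\delta y$ with $\delta=\gamma_0\epsilon$. This bounds the second term by $C_0\frac M\epsilon\ln\frac e{\gamma_0\epsilon}+C_0\gamma_0N$. The constants multiplying $\gamma_0N$ do not depend on $C_1$, so a large $C_1$ makes the relative error at most $\gamma$. ∎

**Theorem 6 (Main theorem).** Let $p\in(0,2]$, $\epsilon\in(0,1]$, $\gamma\in(0,1/2]$ and $\eta\in(0,1/4]$. There is a one-pass $\epsilon$-DP algorithm that stores
$$O\big((\gamma^{-2}\log(nM)+\log\log m)\log(1/\eta)\big)\text{ bits}$$
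and is $(\gamma,\beta,\eta)$-accurate with
$$\beta=O\big(M^s\log(1/\eta)/\epsilon\big).$$
This holds on positive streams for every $p$, and on turnstile streams for $p\ne1$. On turnstile streams with $p=1$, it holds with $\beta$ multiplied by $\log\frac{\log(1/\eta)}{\gamma\epsilon}$.

*Proof for Theorem 6.* For positive streams with $p=1$, release $\sum_iv_i$ with Laplace noise of scale $M/\epsilon$. In the other cases we first achieve failure probability $0.1$.

We shrink the key domain by standard hashing. Read the binary digits of a key as a polynomial, and evaluate it at a random point of a binary field with at least $100n^2\log_2m$ elements. Then apply a pairwise independent hash whose range has size between $100n^2$ and $200n^2$. The seed has $O(\log n+\log\log m)$ bits. By a union bound, the map is injective on the keys of the stream with probability at least $0.99$. Every fixed map sends neighbors to neighbors, so privacy is unaffected.

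If $\gamma\ge1/n$, run Algorithm 2 on the hashed stream. If $\gamma<1/n$, store the hashed stream and release its $N$ with Laplace noise of scale $2M^s/\epsilon$. Either way, this takes $O(\gamma^{-2}\log(nM))$ further bits.

Finally, run $k=O(\log(1/\eta))$ independent copies, each with privacy parameter $\epsilon/k$, and return the median. Composition gives $\epsilon$-DP, and a Chernoff bound gives failure probability $\eta$. ∎

## 5 Evaluation against Lower Bounds

**Error.** The additive error cannot be improved, even with unlimited space. The proof is the usual group-privacy argument.

**Theorem 7 (Error lower bound).** Take $\epsilon,\gamma,\eta$ as in Theorem 6. Let $L$ be the largest integer strictly below $\epsilon^{-1}\ln\frac{1-\eta}\eta$, so that $L=\Theta(\log(1/\eta)/\epsilon)$. Assume $L<\min(n,m)$. Every $\epsilon$-DP, $(\gamma,\beta,\eta)$-accurate algorithm satisfies:

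(a) $\beta\ge LM^s/4$ on turnstile streams;

(b) $\beta+\gamma n^p\ge LM^p/8$ on positive streams, if $p<1$ and $n^{1-p}\ge2$.

*Proof for Theorem 7.* Suppose two streams differ in $L$ pairs and have values $N_0<N_1$. If their intervals of accurate answers were disjoint, privacy would give $1-\eta\le e^{L\epsilon}\eta$, contrary to the choice of $L$. So the intervals meet, which means
$$(1-\gamma)(N_1-N_0)\le2\gamma N_0+2\beta.$$

For (a), start with all values zero and change $L$ of them to $M$. Use distinct keys if $p\le1$ and a common key otherwise. Then $N_0=0$ and $N_1=LM^s$.

For (b), start with $n$ copies of $(1,1)$ and replace $L$ of them by $(2,M),\dots,(L+1,M)$. Then $N_0=n^p$ and $N_1-N_0\ge L(M^p-n^{p-1})\ge LM^p/2$. ∎

Positive streams have $F_p\ge n^p$ when $p<1$. So Theorem 6 achieves the purely multiplicative accuracy considered in [22] with
$$\epsilon=O\Big(\frac{M^p\log(1/\eta)}{\gamma n^p}\Big),$$
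whenever this quantity is at most $1$. Part (b) with $\beta=0$ shows that this order is optimal under its hypotheses.

**Space.** Jayram and Woodruff [9] show that non-private $(1\pm\gamma)$-estimation of the $\ell_p$ distance between two vectors in $\{0,1\}^m$ needs $\Omega(\gamma^{-2}\log m\log(1/\eta))$ bits. This holds when $\gamma^{-2}\log(1/\eta)$ is at most a small power of $m$. Repeating each update $\operatorname{poly}(\beta/\gamma)$ times makes an additive error $\beta$ negligible. In that range, the space in Theorem 6 is therefore optimal for turnstile streams with $M=1$, $\epsilon\ge1/m$ and $n$ a large enough fixed power of $m$. We do not claim a matching space lower bound for positive streams.

The table compares the bounds for $p\ne1$, $M=1$ and $m=n^{\Theta(1)}$, with constants omitted. Within each column, the private algorithms have the same order of additive error.

| Algorithm | Bits, constant $\eta$ | Bits, $\eta=1/n$ |
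|---|---|---|
| Non-private [11, 12] | $\gamma^{-2}\log n$ | $\gamma^{-2}\log^2n$ |
| Blocki et al. [3] | – | $\gamma^{-2}\epsilon^{-2}\log^4n$ |
| Tětek [21] with [12] | $\gamma^{-2}\epsilon^{-2}\log n$ | – |
| Theorem 6 | $\gamma^{-2}\log n$ | $\gamma^{-2}\log^2n$ |

## 6 Conclusion & Future Work

Pure differential privacy costs only a constant factor in space for a single estimate of $F_p$, $p\in(0,2]$, on turnstile streams. This closes the space gap noted in [22]. It does so through a noisy query, and we do not show that the algorithm of [11] is private without modification. For the ideal noise-free sketch, the privacy parameter is now known exactly for all $p\in(0,2)$.

Two questions remain. The first is whether the logarithmic factor in the error for $p=1$ on turnstile streams can be removed. The second is whether the fast update time of [11] is compatible with Theorem 6.

## References

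[1] A. Aamand, J. Y. Chen, S. Silwal. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360.

[2] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.

[3] J. Blocki, E. Grigorescu, T. Mukherjee, S. Zhou. How to make your approximation algorithm private. arXiv:2210.03831.

[4] V. Braverman, J. Manning, Z. S. Wu, S. Zhou. Private data stream analysis for universal symmetric norm estimation. arXiv:2307.04249.

[5] E. Cohen, E. Gribelyuk, P. Manurangsi, U. Stemmer. Private and robust algorithms on turnstile streams. arXiv:2612.36327.

[6] A. Epasto, J. Mao, A. Muñoz Medina, V. Mirrokni, S. Vassilvitskii, P. Zhong. Differentially private continual releases of streaming frequency moment estimations. ITCS 2023.

[7] P. Gopalan, D. M. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. FOCS 2015.

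[8] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM 53(3), 2006.

[9] T. S. Jayram, D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. ACM Trans. Algorithms 9(3), 2013.

[10] W. Jedidi, T. Simon. Further examples of GGC and HCM densities. Bernoulli 19, 2013.

[11] D. M. Kane, J. Nelson, E. Porat, D. P. Woodruff. Fast moment estimation in data streams in optimal space. STOC 2011.

[12] D. M. Kane, J. Nelson, D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.

[13] M. Kanter. Stable densities under change of scale and total variation inequalities. Ann. Probab. 3(4), 1975.

[14] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[15] D. Mir, S. Muthukrishnan, A. Nikolov, R. N. Wright. Pan-private algorithms via statistics on sketches. PODS 2011.

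[16] A. V. Nagaev, S. M. Shkol'nik. Some properties of symmetric stable distributions close to the normal distribution. Theory Probab. Appl. 33, 1988.

[17] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[18] T. Simon. Total positivity in stable semigroups. arXiv:1412.0132.

[19] H. Sivasubramaniam, H. Li, X. He. Differentially private sublinear average degree approximation. 2020.

[20] A. Smith, S. Song, A. Thakurta. The Flajolet–Martin sketch itself preserves differential privacy. NeurIPS 2020.

[21] J. Tětek. Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695.

[22] L. Wang, I. Pinelis, D. Song. Differentially private fractional frequency moments estimation with polylogarithmic space. arXiv:2105.12363.

[23] V. M. Zolotarev. *One-dimensional Stable Distributions*. American Mathematical Society, 1986.
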